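# Trading Feedback for Batch Size in Stochastic Submodular Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcomes are independent, a policy that observes each one before choosing its next item can beat the best fixed batch of the same size by a factor of $e/(e-1)$. We ask how much of this advantage a larger batch buys back.

We determine the worst-case loss of a single batch that is $\lambda\ge1$ times as large as the sequential budget. For coverage objectives, the lost fraction of the utility is exactly $1/(e\lambda)$. For general monotone submodular objectives it is the value of an explicit infinite linear program, and equals $1/(2\lambda+1)+O(\lambda^{-3})$. Coverage is therefore the hardest case at equal budgets, but not at large ones. One selection rule, which never evaluates the objective, is optimal for both classes. A greedily built batch achieves the optimal order, with an asymptotic overhead in size between two and four.

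## 1. Introduction

Sometimes there is time for only one round of actions, but money for a large round. An advertiser with a fixed launch date can target more customers, and a laboratory with a deadline can run more assays. Both want to know how large a batch must be to replace a sequential procedure.

Chen & Krause (2013) analyze BATCHGREEDY, a greedy policy for batch-mode stochastic optimization. They compare it with sequential policies through the theorem of Asadpour et al. (2008): for independent outcomes, some batch of $B$ items earns a $1-1/e$ fraction of what $B$ sequential picks earn. Their experiments also measure a different quantity, the number of extra items needed when feedback is withheld altogether. On one network the count rises from 244 to 584.

This paper studies the worst case of that exchange. It is tempting to guess that $\lambda B$ items earn a $1-e^{-\lambda}$ fraction. Work on stochastic covering (Goemans & Vondrák, 2006; Agarwal et al., 2019; Ghuge et al., 2021) points instead to a polynomial trade-off. To our knowledge, its sharp value was not known for any $\lambda>1$.

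We obtain the following results:

- an exact characterization of the loss for every $\lambda\ge1$, by which the batch size needed for a $1-\varepsilon$ fraction lies between $(\frac1{2\varepsilon}-1)B$ and $\frac1{2\varepsilon}B$;
- the exact size $B/(e\varepsilon)$ for coverage objectives, when $\varepsilon\le1/e$;
- a single algorithm that attains both bounds; and
- a worst-case size between $(1-o(1))B/\varepsilon$ and $2B/\varepsilon$ for a batch of BATCHGREEDY.

## 2. Problem Statement and Applications

### 2.1. Motivating applications

**Single-stage influence maximization.** In the factorial model of Chen & Krause (2013), targeting node $j$ influences a random set $Y_j$, independently across nodes. The utility is the size of the union of these sets. We call such objectives, with nonnegative weights allowed on the elements, *coverage objectives*. The question is how many more targets a one-stage campaign needs than a sequential one.

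**One-shot experimental design.** Suppose that each experiment independently returns a random set of measurement vectors, and that the utility is the dimension of their span. This objective is submodular, but it need not be a coverage objective.

### 2.2. General Problem Statement

**Objectives and policies.** Each item $j$ of a finite set $\mathcal V$ has an outcome $Y_j$ in a finite set $\mathcal O$. The outcomes are independent. As in Chen & Krause (2013), the objective $f$ is normalized, monotone and submodular on all subsets of $\mathcal V\times\mathcal O$. We allow it to take real values.

Write $f(X\mid S)=f(S\cup X)-f(S)$. This quantity is nonincreasing in $S$ and subadditive in $X$.

A sequential policy $\pi$ picks distinct items one at a time. Under the realization $\mathbf y$ it collects a set $\mathcal S(\pi,\mathbf y)$ of item–outcome pairs. Its value is $f_{avg}(\pi)=\mathbb E f(\mathcal S(\pi,\mathbf y))$.

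Let $x_j$ be the probability that $\pi$ picks $j$. Whether $j$ is picked depends only on the other outcomes, so
$$\Pr[(j,o)\in\mathcal S(\pi,\mathbf y)]=x_j\Pr[Y_j=o].\tag{2.1}$$
We say that $\pi$ has *budget* $B$ if it never picks more than $B$ items. In that case $\sum_jx_j\le B$.

**Single batches.** A batch $\mathcal A\subseteq\mathcal V$ has value $F(\mathcal A)=\mathbb E f(\mathbf y_{\mathcal A})$, where $\mathbf y_{\mathcal A}=\{(j,y_j):j\in\mathcal A\}$. For $\lambda\ge1$ define
$$\ell(\lambda)=\sup\left(1-\frac{\max_{|\mathcal A|\le\lceil\lambda B\rceil}F(\mathcal A)}{f_{avg}(\pi)}\right).$$
The supremum ranges over all instances, all $B$, and all policies $\pi$ of budget $B$ and positive value. Define $\ell_{cov}(\lambda)$ in the same way for coverage objectives. The classical adaptivity gap says that $\ell(1)=\ell_{cov}(1)=1/e$.

## 3. Optimal Single Batches: Algorithms and Guarantees

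Let $\bar F(z)$ be the expected value of a batch that includes each item $j$ independently with probability $z_j$. We use one standard tool. If $\sum_jz_j\le k$ for an integer $k$, randomized pipage rounding returns a batch with $|\mathcal A|\le k$ and $\mathbb E F(\mathcal A)\ge\bar F(z)$, without evaluating $F$ (Călinescu et al., 2011).

---
**Algorithm 1** Inflating a sequential policy into one batch.

**Input:** Policy $\pi$ of budget $B$, factor $\lambda\ge1$.
1. For every item $j$, set $z_j\leftarrow\min(1,\lambda x_j)$.
2. Round $z$ to a batch of at most $\lceil\lambda B\rceil$ items.

---

The worst case is described by arrays that satisfy Pascal's rule as an inequality. Call $w:\{0,1,2,\dots\}^2\to[0,1]$ a *profile* if:

- **(P1)** $w(0,0)=1$.
- **(P2)** The decrements $w(s,N)-w(s+1,N)$ and $w(s,N)-w(s,N+1)$ are nonnegative, and each is nonincreasing in both $s$ and $N$.
- **(P3)** $w(s,N)\ge w(s+1,N)+w(s,N+1)$.

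Let $N_\lambda$ be a Poisson variable of mean $\lambda$, and let $C_m=m(m+1)/2$.

**Theorem 1.** *For every $\lambda\ge1$,*
$$\ell(\lambda)=\sup_{\text{profiles }w}\mathbb E\,w(1,N_\lambda),\tag{3.1}$$
*and Algorithm 1 has expected value at least $(1-\ell(\lambda))f_{avg}(\pi)$. Moreover,*
$$\sup_{m\ge1}\frac{\mathbb E(m-N_\lambda)_+}{C_m+1}\ \le\ \ell(\lambda)\ \le\ \sup_{m\ge1}\frac{\mathbb E(m-N_\lambda)_+}{C_m},\tag{3.2}$$
$$\frac1{2\lambda+2}\le\ell(\lambda)\le\frac1{2\lambda},\qquad\text{and}\qquad\ell(\lambda)=\frac1{2\lambda+1}+O(\lambda^{-3}).\tag{3.3}$$

For coverage the answer has a closed form at every $\lambda$.

**Theorem 2.** *For every $\lambda\ge1$,*
$$\ell_{cov}(\lambda)=\frac1{e\lambda}.$$
*On coverage objectives, Algorithm 1 has expected value at least $(1-\frac1{e\lambda})f_{avg}(\pi)$.*

In particular, $\ell(\lambda)>\ell_{cov}(\lambda)$ for all $\lambda\ge3$, and their ratio tends to $e/2$.

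The proofs are in the appendices. The slow decay is caused by *heavy* items, those with $x_j\ge1/\lambda$. A batch cannot oversample them, because each item can be used only once. If there are none, our proof gives a loss of at most $e^{-\lambda}$.

In general, $w(s,N)$ records the utility still missing from $s$ independent copies of the heavy outcomes together with the remaining picks of $N$ independent runs of $\pi$. The heavy outcomes and the remaining picks of the *same* run are together worth at least $f_{avg}(\pi)$. Submodularity turns this fact into (P3). Conversely, every profile yields a hard instance, so no constraint has been missed.

Algorithm 1 needs access to $\pi$, whereas BATCHGREEDY does not. Its first batch $G_k$ is built by adding, $k$ times, the item that increases $F$ the most.

**Theorem 3.** *(a) For every policy $\pi$ of budget $B$ and every $k$,*
$$F(G_k)\ge\Big(1-\frac{2B}{k+2B}\Big)f_{avg}(\pi).$$
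*(b) As $\lambda\to\infty$, there are instances and policies $\pi$ of budget $B$ for which, with $k=\lceil\lambda B\rceil$,*
$$F(G_k)\le\Big(1-\frac{1-o(1)}{\lambda}\Big)f_{avg}(\pi).$$

BATCHGREEDY builds each later batch in the same way, conditioned on its observations. Part (a) therefore applies round by round.

**Corollary 4.** *After $r$ batches of size $k$, BATCHGREEDY has expected value at least $\big(1-(1+\frac k{2B})^{-r}\big)f_{avg}(\pi)$, for every policy $\pi$ of budget $B$.*

Suppose that $\pi$ always attains a quota $Q$ and that $k\le B$. Then expected value $Q-\beta$ is reached at cost at most $2.47B\ln(Q/\beta)+k$. This recovers the cost bound in Theorem 2 of Chen & Krause (2013). For $k>B$, the corollary shows that the number of rounds keeps falling as the batches grow.

## 4. Implementation Details

The frequencies $x_j$ can be estimated by running $\pi$ on $T$ realizations drawn from the prior. The estimates sum to at most $B$, and the $j$-th has expected error at most $\sqrt{x_j/T}$. Since $0\le\partial_j\bar F\le F(\{j\})$, using them costs at most $\lambda\sqrt{|\mathcal V|B/T}\,\max_jF(\{j\})$ in expected value.

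The lower bounds on $\bar F(z)$ proved below never use the budget constraint. They therefore also apply when items have arbitrary nonnegative costs. Sampling independently from $z$ gives the same utility guarantees, at no more than $\lambda$ times the expected cost of $\pi$.

## 5. Numerical Values

We report no experiments. The table evaluates Theorem 2 and the bounds (3.2). The first row is the classical gap.

| $\lambda$ | $e^{-\lambda}$ | $\ell_{cov}(\lambda)$ | $\ell(\lambda)$ |
|---|---|---|---|
| 1 | 0.368 | 0.368 | 0.368 |
| 2 | 0.135 | 0.184 | 0.188 to 0.208 |
| 5 | 0.0067 | 0.0736 | 0.0896 to 0.0914 |
| 10 | 0.00005 | 0.0368 | 0.0474 to 0.0477 |

To secure 99% of the sequential value, the exponential guess suggests a batch of $4.6B$ items. The true worst-case requirement is about $36.8B$ for coverage, and between $49B$ and $50B$ in general.

## 6. Related Work

**Adaptivity gaps at equal budgets.** The tight gap $e/(e-1)$ is due to Asadpour et al. (2008) and Asadpour & Nazerzadeh (2016). Our hard instances borrow their groups of rarely successful items. Lemma 6 adapts the Poisson clock technique of Vondrák (2007), which they also use. Hellerstein et al. (2015) give a combinatorial treatment of coverage. For general probing constraints, Gupta et al. (2017) prove a constant gap, and Bradac et al. (2019) show that it equals 2.

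**Covering with limited adaptivity.** This is the closest line of work. Goemans & Vondrák (2006) show that covering all of $d$ elements without feedback can cost a factor $\Omega(d)$. Agarwal et al. (2019) prove that the $r$-round gap for quota $Q$ is $Q^{1/r}$, up to logarithmic factors and powers of $r$. Ghuge et al. (2021) improve their upper bound. They also give a fixed ordering, run with a stopping rule, that reaches $(1-\varepsilon)Q$ at $O(\varepsilon^{-1}\log\varepsilon^{-1})$ times the optimal expected cost.

The order of growth $1/\varepsilon$ should be credited to these papers. So should the idea of telescoping over independent runs of the optimal policy, which underlies (A.1). Our contribution is the exact trade-off, the separation between coverage and general objectives, and the bounds for the unmodified greedy batch.

**Greedy batches.** At $\lambda=1$, Chen & Krause (2013) use the ratio $(1-1/e)^2$ for a greedy batch, and D'Angelo et al. (2021) prove $(1-e^{-2})/2$. The decoys in Theorem 3(b) are in the spirit of the hard instances for min-sum set cover (Feige et al., 2004). For dependent outcomes, Esfandiari et al. (2021) bound the number of rounds needed to compete with sequential policies.

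## 7. Conclusions

A larger batch can replace feedback, but the loss falls only inversely with its size. The constant is $1/e$ for coverage and $1/2$ in general. Scaling up the selection frequencies of the sequential policy is optimal in both cases.

Three points remain open. We have no closed form for (3.1) at a fixed $\lambda>1$. We determine the constant for BATCHGREEDY only up to a factor of two. Finally, the general upper bounds evaluate $f$ on sets that contain several outcomes of one item. They do not cover the weaker model in which submodularity is assumed only within each realization.

## A. Proof of Theorem 1

Summing (P3) at $s=0$ over $N$ shows that every profile satisfies
$$\sum_{N\ge0}w(1,N)\le1.\tag{A.1}$$
Put $\varphi_w(t)=\mathbb E\,w(1,N_t)$. For any bounded sequence $a$,
$$\frac{d}{dt}\mathbb E\,a(N_t)=\mathbb E[a(N_t+1)-a(N_t)].$$
By (P2), $\varphi_w$ is therefore continuous, nonincreasing and convex.

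### From policies to profiles

Scale $f$ so that $f_{avg}(\pi)=1$, and fix any $H\subseteq\mathcal V$. Draw independent realizations $\mathbf y^0,\mathbf y^1,\dots$, and put
$$H_i=\mathbf y^i_H,\qquad T_i=\mathcal S(\pi,\mathbf y^i)\setminus H_i.$$
Let $X_{s,N}$ be the union of $s$ sets $H_i$ and $N$ sets $T_i$, with all $s+N$ indices distinct. Its distribution does not depend on the choice of indices. Define $g(s,N)=1-\mathbb E f(X_{s,N})$.

**Lemma 5.** *The array $g$ satisfies (P1)–(P3), and $w=\max(g,0)$ is a profile.*

*Proof.* Normalization gives (P1). Let $X=X_{s,N}$, and let $i$ be an unused index. The two decrements of $g$ are $\mathbb E f(H_i\mid X)$ and $\mathbb E f(T_i\mid X)$. They are nonnegative and cannot increase when another set is added to $X$. This is (P2).

Since $H_i\cup T_i$ contains $\mathcal S(\pi,\mathbf y^i)$,
$$1\le\mathbb E f(X\cup H_i\cup T_i)\le\mathbb E f(X\cup H_i)+\mathbb E f(X\cup T_i)-\mathbb E f(X).$$
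Rearranging gives (P3).

Each decrement of $w$ at $(s,N)$ is the minimum of $w(s,N)$ and the corresponding decrement of $g$. Hence $w$ satisfies (P2). For the decrement in $N$, both terms of this minimum are at least $w(s+1,N)$. This is (P3) for $w$. ∎

Now take $H=\{j:x_j\ge1/\lambda\}$, and let $z$ be as in Algorithm 1.

**Lemma 6.** $\bar F(z)\ge1-\mathbb E\,g(1,N_\lambda)$.

*Proof.* For $t\in[0,\lambda]$ define two random sets, independent of each other and of $H_0$:

- $Z_t$ includes each item $j\notin H$ independently with probability $tx_j$, paired with a fresh outcome.
- $U_t=T_1\cup\dots\cup T_N$, where $N$ is an independent Poisson variable of mean $\lambda-t$.

Put $S_t=H_0\cup Z_t\cup U_t$. Let $S_t^{-j}$ be the same union with the contribution of item $j$ to $Z_t$ omitted. Let $T'$ be a further independent copy of $T_1$. Differentiating in the inclusion probabilities and in the Poisson mean gives
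$$\frac d{dt}\mathbb E f(S_t)=\sum_{j\notin H}\sum_ox_j\Pr[Y_j=o]\;\mathbb E f\big((j,o)\mid S_t^{-j}\big)-\mathbb E f(T'\mid S_t).$$

By subadditivity and (2.1),
$$\mathbb E f(T'\mid S_t)\le\sum_{j\notin H}\sum_ox_j\Pr[Y_j=o]\;\mathbb E f\big((j,o)\mid S_t\big).$$
As $S_t^{-j}\subseteq S_t$, the derivative is nonnegative. Finally, $\mathbb E f(S_0)=1-\mathbb E\,g(1,N_\lambda)$ and $\mathbb E f(S_\lambda)=\bar F(z)$. ∎

By Lemmas 5 and 6 and pipage rounding, Algorithm 1 loses at most $\sup_w\varphi_w(\lambda)$. This proves "$\le$" in (3.1).

### From profiles to instances

Fix a profile $w$ and an integer $M$. For $\Omega,\Gamma\subseteq[M]$ define
$$R(\Omega,\Gamma)=\begin{cases}w(|\Omega|,|\Gamma|)&\text{if }\Omega\cap\Gamma=\emptyset,\\0&\text{otherwise.}\end{cases}$$
Regard $R$ as a set function on two disjoint copies of $[M]$. Call a set *matched* if $\Omega\cap\Gamma\ne\emptyset$.

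**Lemma 7.** *$R$ is nonincreasing and supermodular.*

*Proof.* The first claim follows from (P2) and $w\ge0$. For the second, take distinct $a,a'\notin X$. We must show that
$$R(X)-R(X+a)-R(X+a')+R(X+a+a')\ge0.$$

- If $X+a$ is matched, the expression equals $R(X)-R(X+a')\ge0$. The case of $X+a'$ is symmetric.
- If only $X+a+a'$ is matched, then $a$ and $a'$ are the two copies of one index. The inequality is then (P3).
- If $X+a+a'$ is unmatched, the inequality follows from (P2). ∎

Let $b$ be large and take $M=b$. A *block* consists of:

- one *hint* item, whose outcome is uniform on $[M]$;
- $M$ groups of $b^2$ *trial* items, each of which succeeds with probability $1/b$.

For a set $S$ of pairs, let $\Omega(S)$ be the set of hint outcomes in $S$. Let $\Gamma(S)$ be the set of groups with a success in $S$. The block has utility $1-R(\Omega(S),\Gamma(S))$. Both maps preserve unions, so by Lemma 7 this utility is normalized, monotone and submodular. The instance has $b$ independent blocks, and $f$ is their average utility.

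*The sequential policy.* In each block, pick the hint. Then pick trials from the indicated group until one succeeds or the group is exhausted. The block attains utility 1 with probability at least $1-e^{-b}$.

The costs of the blocks are independent, with mean at most $b+1$ and variance at most $2b^2$. Stop after $B=\lceil b^2+b^{7/4}\rceil$ picks. By Chebyshev's inequality, this interrupts the policy with probability $O(b^{-1/2})$. Hence $f_{avg}(\pi)\to1$ as $b\to\infty$.

*Any batch.* Suppose that a batch takes $\kappa$ trials from some block. Give it the hint for free. The hint is independent of $\Gamma$, so a match has probability at most $\kappa/b^2$.

Also, $|\Gamma|$ is at most the number of successes. That number is stochastically dominated by $N_{\kappa/(b-1)}$, because $1-e^{-1/(b-1)}\ge1/b$. Thus
$$\mathbb E R\ge\varphi_w\Big(\frac\kappa{b-1}\Big)-\frac\kappa{b^2}.$$

The right side is convex and nonincreasing in $\kappa$. Averaging over blocks, every batch of at most $k=\lceil\lambda B\rceil$ items satisfies
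$$1-F(\mathcal A)\ge\varphi_w\Big(\frac{k}{b(b-1)}\Big)-\frac k{b^3}.$$
This bound tends to $\varphi_w(\lambda)$ as $b\to\infty$, which completes the proof of (3.1).

### Evaluating the supremum

Let $u(N)=w(1,N)$. This sequence is convex and nonincreasing, and it tends to zero by (A.1). Hence
$$u(N)=\sum_{m\ge1}c_m(m-N)_+,\qquad c_m=u(m-1)-2u(m)+u(m+1)\ge0.$$
Now (A.1) reads $\sum_mc_mC_m\le1$, which gives the upper bound in (3.2). The next lemma gives the lower bound.

**Lemma 8.** *Fix $m\ge1$ and write $j=(m-N)_+$. Define*
$$W_m(0,N)=C_j+\mathbf 1[j\ge1],\qquad W_m(1,N)=j,\qquad W_m(s,N)=0\ \text{ for }s\ge2.$$
*Then $W_m/(C_m+1)$ is a profile.*

*Proof.* Property (P1) is immediate. All entries and decrements vanish when $j=0$. For $j\ge1$ the decrements of $W_m$ are:

| | $s=0$ | $s=1$ | $s\ge2$ |
|---|---|---|---|
| in $s$ | $j(j-1)/2+1$ | $j$ | $0$ |
| in $N$ | $\max(j,2)$ | $1$ | $0$ |

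Each entry is nondecreasing in $j$, and each row is nonincreasing. This is (P2). Each entry of the second row is at least $W_m(s+1,N)$, which is (P3). ∎

It remains to prove (3.3). For any profile, convexity and (A.1) give
$$2\lambda\,\varphi_w(\lambda)\le\int_0^{2\lambda}\varphi_w\le\int_0^\infty\varphi_w=\sum_Nw(1,N)\le1.$$
Therefore $\ell(\lambda)\le1/(2\lambda)$.

For the other claims we use the identity
$$\frac{m-\lambda}{C_m}=\frac1{2\lambda+1}-\frac{(m-2\lambda)(m-2\lambda-1)}{(2\lambda+1)\,m(m+1)}.\tag{A.2}$$
At $m=\lceil2\lambda\rceil$ the right side is at least $1/(2\lambda+1)$, and $m-\lambda\ge\lambda$. By (3.2),
$$\ell(\lambda)\ge\frac{m-\lambda}{C_m+1}\ge\frac1{2\lambda+1+1/\lambda}.$$
This gives both lower bounds in (3.3).

For the asymptotic upper bound, we estimate $\mathbb E(m-N_\lambda)_+/C_m$ in three ranges.

- For $m\le\lambda/2$, it is at most $\Pr[N_\lambda\le\lambda/2]=e^{-\Omega(\lambda)}$.
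- For $\lambda/2<m<3\lambda/2$, the numerator is at most $(m-\lambda)_++\sqrt\lambda$. The ratio is then at most $\frac4{9\lambda}+8\lambda^{-3/2}$, which is below $\frac1{2\lambda+1}$ for large $\lambda$.
- For $m\ge3\lambda/2$, the numerator is $m-\lambda+\mathbb E(N_\lambda-m)_+\le m-\lambda+e^{-\Omega(\lambda)}$. Since $(m-2\lambda)(m-2\lambda-1)\ge-\frac14$, identity (A.2) bounds the ratio by $\frac1{2\lambda+1}+O(\lambda^{-3})$. ∎

## B. Proof of Theorem 2

*Upper bound.* It suffices to treat one element. Let $p_j$ be the probability that item $j$ covers it, and let $h$ be the probability that $\pi$ covers it. With $H=\{j:x_j\ge1/\lambda\}$, put
$$v=\prod_{j\in H}(1-p_j),\qquad\mu=h-(1-v).$$

If $\pi$ covers the element, then either some item of $H$ covers it, or $\pi$ picks an item outside $H$ that does. By (2.1) and a union bound, $\sum_{j\notin H}x_jp_j\ge\mu$.

Let $c$ be the probability that a batch sampled independently from $z$ covers the element. If $\mu\le0$, then $c\ge1-v\ge h$. Otherwise,
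$$1-c=v\prod_{j\notin H}(1-\lambda x_jp_j)\le(1-h+\mu)e^{-\lambda\mu}.$$
Since $1-e^{-\lambda\mu}\ge\lambda\mu e^{-\lambda\mu}\ge\mu e^{-\lambda\mu}$, it follows that
$$h-c\le\mu e^{-\lambda\mu}-(1-h)(1-e^{-\lambda\mu})\le h\,\mu e^{-\lambda\mu}\le\frac h{e\lambda}.$$
Summing over elements and rounding proves the guarantee.

*Lower bound.* Let $p=1/\lambda$, and apply the construction of Appendix A to the profile $w(s,N)=p^s(1-p)^N$, with $0^0=1$. The loss is at least
$$\varphi_w(\lambda)=pe^{-\lambda p}=\frac1{e\lambda}.$$

It remains to check that each block is a coverage objective. Take the subsets $X\subseteq[M]$ as elements, with weights $p^{|X|}(1-p)^{M-|X|}$. A hint outcome $i$ covers every $X$ with $i\notin X$. A success in group $i$ covers every $X$ with $i\in X$. The uncovered elements are those that contain $\Omega$ and avoid $\Gamma$. Their total weight is exactly $R(\Omega,\Gamma)$. ∎

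**Remark.** Lemma 10 in the supplement of Chen & Krause (2013) states that, for every $\mathcal A$,
$$f_{avg}(\pi)\le F(\mathcal A)+\sum_jx_j\,[F(\mathcal A+j)-F(\mathcal A)].$$
This would give a greedy batch a loss of at most $e^{-\lambda}$, but it fails as stated. Take one block with $p=1/2$, and let $\mathcal A$ contain only the hint. As $b\to\infty$, the two sides tend to $1$ and $3/4$. The gap $e/(e-1)$ that the lemma is used to prove is nevertheless correct.

## C. Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3(a).* Scale so that $f_{avg}(\pi)=1$. Put $u_i=1-F(G_i)$ and $\delta_i=u_i-u_{i+1}$. We may assume that $u_k>0$.

For $i<k$, apply Lemma 5 with $H=G_i$. Then $g(1,0)=u_i$. By subadditivity, (2.1) and the greedy rule,
$$g(1,0)-g(1,1)=\mathbb E f(T_1\mid H_0)\le\sum_{j\notin G_i}x_j\,[F(G_i+j)-F(G_i)]\le B\delta_i.$$

By (P2), $w(1,N)\ge(u_i-NB\delta_i)_+$. Inequality (A.1) now forces $\delta_i>0$ and gives
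$$1\ge\int_0^\infty(u_i-tB\delta_i)_+\,dt=\frac{u_i^2}{2B\delta_i}.$$
Therefore
$$\frac1{u_{i+1}}-\frac1{u_i}=\frac{\delta_i}{u_iu_{i+1}}\ge\frac1{2B}.$$
Summing from $u_0=1$ yields $1/u_k\ge1+k/(2B)$. ∎

*Proof of Theorem 3(b).* Let $K=\lceil\lambda\rceil+1$, $b=K+2$ and $M>(K+1)^2$. There is one hint, uniform on $[M]$. There are also $M$ groups and $K$ *decoy classes*, each consisting of $b$ items with deterministic outcomes.

We define the objective as an average. Mark one uniformly random item in every group and every class, independently. Given the marks and a set $S$ of pairs, let:

- $\Omega$ be the set of hint outcomes in $S$;
- $\Gamma$ be the set of groups whose marked item occurs in $S$;
- $d_t$ indicate that the marked item of class $t$ occurs in $S$.

Let $R_m$ be the function of Lemma 7 built from the unnormalized array $W_m$. Put
$$\rho(S)=\mathbb E_{\text{marks}}\left[\sum_{t=1}^K\frac{1-d_t}{t(t+1)}R_{t+2}(\Omega,\Gamma)+\frac{R_{K+1}(\Omega,\Gamma)}{K+1}\right].$$
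Multiplying by $1-d_t$ keeps a nonnegative, nonincreasing, supermodular function in that class, as in the first case of Lemma 7. So $f=Q-\rho$ is a valid objective, where
$$Q=\rho(\emptyset)=\sum_{t=1}^K\frac{C_{t+2}+1}{t(t+1)}+\frac{C_{K+1}+1}{K+1}=K+O(\ln K).$$
Picking the hint and then the whole indicated group attains $Q$, with budget $B=b+1$.

The greedy batch starts with the hint. Indeed, the hint gains at least $Q/2$, because $2m\le C_m+1$. Every other item gains at most $Q/b<Q/2$.

Now suppose that the batch consists of the hint, all classes before $t$, and a proper subset of class $t$. An unpicked decoy of class $t'\ge t$ gains
$$\frac{t'+2}{b\,t'(t'+1)},$$
which is largest at $t'=t$.

A group item lowers the expectation of $R_m$ by $\frac1b(1+\frac{m-1}M)$. Here $m\le K+2$, and the coefficients of the surviving terms sum to at most $1/t$. Its gain is thus at most
$$\frac1{bt}\Big(1+\frac{K+1}M\Big)<\frac{t+2}{b\,t(t+1)}.$$

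By induction, the $Kb$ picks after the hint are all decoys. Since $\lceil\lambda B\rceil\le(K-1)(b+1)\le Kb$, the batch contains no group item. The last term of $\rho$ therefore still equals 1. The fraction lost is at least $1/Q=(1-o(1))/\lambda$. ∎

*Proof of Corollary 4.* Condition on the observations $\psi$ made before some batch. The unobserved outcomes keep their independent priors, and $f(\cdot\mid\psi)$ is normalized, monotone and submodular.

Run $\pi$, answering from $\psi$ whenever it asks for an observed item. This is a policy of budget $B$ for the conditional instance. Its value is at least $\mathbb E[f(\mathcal S(\pi,\mathbf y))\mid\psi]-f(\psi)$.

By Theorem 3(a), the next batch gains at least a $k/(k+2B)$ fraction of that value. Averaging over $\psi$, the expected shortfall from $f_{avg}(\pi)$ after the batch is at most $2B/(k+2B)$ times the shortfall before it. Iterating over $r$ batches proves the claim. ∎
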